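# A Causal Criterion for the Convergence of Asynchronous PDMM under Stationary Ergodic Node Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Heusdens proved an $O(1/K)$ rate for the primal-dual method of multipliers (PDMM) under cyclic node activation and left other schedules open. We settle the question for all stationary ergodic schedules on a connected graph, for the standard form of PDMM (reciprocal primal and dual penalties, one node per iteration, no transmission loss). Call a schedule *impartial* if nothing that messages can carry to a node changes the relative chances of its neighbors to read its new estimate. Under an impartial schedule, for every convex problem with a saddle point and solvable updates, a weighted average of the iterates almost surely has gap $O(1/K)$ and vanishing residuals. Under any other schedule, for any given scalar penalties, there are a smooth strongly convex problem on the same graph and an initial point from which the iterates almost surely grow exponentially. In particular, on graphs with at least three nodes, random reshuffling and every periodic order not equivalent to a cyclic one fail on a quadratic problem. We also give a family of schedules on a path, in which one end replays the random activations of the other, where the guarantee holds exactly when the lag is smaller than the length of the path.

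**Index Terms.** Distributed optimization, PDMM, asynchronous updating, divergence, random reshuffling.

## I. Introduction

A network without a global clock needs some rule for deciding which node computes next. The rule is often dictated by the hardware or the medium-access protocol, so it is important to know which rules an algorithm tolerates. We study this question for the problem

$$\min_{x}\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=c_{ij}\quad\forall (i,j)\in\mathcal E, \tag{1}$$

where $G=(\mathcal V,\mathcal E)$ is a graph and each $f_i$ is closed, proper and convex.

Zhang and Heusdens [1] introduced PDMM for (1). They suggested three ways of activating the nodes: a cyclic order, Poisson clocks, and a random walk. For the first they proved that a primal-dual gap of the averaged iterates is $O(1/K)$. Sherson, Heusdens and Kleijn [2] then identified PDMM with reciprocal penalties as Peaceman–Rachford splitting. Convergence under updates that are independent over time was proved in [3], [4], and for ADMM and its relaxations in [5], [6]. These are the closest earlier results.

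More general orders are known to be admissible for other algorithms. Coordinate updates of a nonexpansive map may be shuffled if the step sizes decrease [7], and projective splitting tolerates deterministic asynchrony [8]. On the negative side, Chazan and Miranker [9] characterized the linear iterations that withstand adversarial asynchrony, and asynchronous dual variables can defeat a primal-dual gradient method [10]. Multi-block ADMM can diverge in cyclic order [11], whereas random permutation makes it converge in expectation on nonsingular linear systems [12]. To our knowledge, no condition on the schedule was known to be necessary and sufficient for PDMM.

In this paper we give such a condition for stationary ergodic schedules, with one active node per iteration, reliable links and reciprocal penalties. The condition involves the *view* of a node, which is the part of the past that chains of messages can convey to it. If no view changes the relative chances of the neighbors to read the new estimate, the $O(1/K)$ rate holds almost surely (Theorem 1). Otherwise PDMM diverges exponentially on some smooth strongly convex problem (Theorem 2). No mixing or moment assumption is needed.

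We then apply the criterion. It depends on how fast information crosses the graph: a schedule may be predictable to an outside observer and still be safe, or look independent in every neighborhood and still be unsafe (Theorem 3). The cyclic scheme of [1] is essentially the only safe schedule of zero entropy (Corollary 1). Finally, drawing a new random order for each sweep can make PDMM diverge on a quadratic problem, although every fixed order converges (Theorem 4). This is the reverse of the behavior in [11], [12].

Several ideas are borrowed. Views are built on Lamport's causal order [13]. Lemma 3 is an instance of the mass-transport principle [14], and Lemma 5 uses Fitzpatrick's construction [15]. It is known in teleoperation that varying delays can feed energy into a passive loop [16].

## II. Problem Setting

In this section we recall the algorithm, state our assumptions, and rewrite an update as an energy balance.

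### A. Notations and updating scheme

The graph is connected and has $m\ge2$ nodes, and $\mathcal N_i$ is the set of neighbors of $i$. Node $i$ stores $\hat x_i$ and $\hat\lambda_i=(\hat\lambda_{i|j})_{j\in\mathcal N_i}$. We write $A_i^T\lambda_i=\sum_jA_{ij}^T\lambda_{i|j}$, and $f^*$ is the conjugate of $f$. A function is *smooth* if its gradient is Lipschitz. A *contraction* has Lipschitz constant less than one.

Each edge has a penalty matrix $P_{ij}=P_{ji}\succ0$. At iteration $t\ge0$ one node $i=i_t$ computes

$$\hat x_i^{t+1}\in\arg\min_{x_i}\Big[f_i(x_i)+\sum_{j\in\mathcal N_i}\Big(\tfrac12\|A_{ij}x_i+A_{ji}\hat x_j^t-c_{ij}\|^2_{P_{ij}}-x_i^TA_{ij}^T\hat\lambda^t_{j|i}\Big)\Big], \tag{2}$$

$$\hat\lambda_{i|j}^{t+1}=\hat\lambda_{j|i}^t+P_{ij}\big(c_{ij}-A_{ji}\hat x_j^t-A_{ij}\hat x_i^{t+1}\big),\qquad j\in\mathcal N_i. \tag{3}$$

All other estimates are unchanged. This is the asynchronous scheme of [1] with $P_{d,ij}=P_{p,ij}^{-1}$.

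### B. Assumptions

**Assumption 1.** There are a feasible $x^\star$ and multipliers $\lambda^\star_{i|j}=\lambda^\star_{j|i}$ with $A_i^T\lambda_i^\star\in\partial f_i(x_i^\star)$ for all $i$. The minimum in (2) is attained for all values of the neighbors' estimates.

**Assumption 2.** The schedule is the part $t\ge0$ of a stationary ergodic sequence $(i_t)_{t\in\mathbb Z}$ with $\mathbb P(i_0=i)>0$ for every node $i$.

A schedule built from periods, rounds or slots is made stationary by starting it at a typical activation. For a periodic schedule this means a uniformly random phase, so that almost sure statements hold for every phase. We discard the null set on which some node is not activated infinitely often in both time directions.

### C. Gap function and messages

The quantity bounded in [1, Theorem 4] is $\Delta(x,\lambda)=\sum_i\Delta_i(x_i,\lambda_i)$, where

$$\Delta_i(x_i,\lambda_i)=f_i(x_i)+f_i^*(A_i^T\lambda_i)-x_i^TA_i^T\lambda_i^\star-x_i^{\star T}A_i^T\lambda_i+x_i^{\star T}A_i^T\lambda_i^\star .$$

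Each $\Delta_i$ is convex, and it is nonnegative by Fenchel's inequality. Put

$$\tilde x_{i|j}=P_{ij}^{1/2}A_{ij}(\hat x_i-x_i^\star),\qquad \tilde\lambda_{i|j}=P_{ij}^{-1/2}(\hat\lambda_{i|j}-\lambda^\star_{i|j}),\qquad y_{i|j}=\tilde\lambda_{i|j}-\tilde x_{i|j}.$$

We call $y_{i|j}$ the *message* from $i$ to $j$. At iteration $t$, with $i=i_t$, let $y_j^{\rm in}(t)$ be the current value of $y_{j|i}$. Let $\tilde x_j(t)$, $\tilde\lambda_j(t)$ and $y_j^{\rm out}(t)$ be the new values of $\tilde x_{i|j}$, $\tilde\lambda_{i|j}$ and $y_{i|j}$.

**Lemma 1.** *The outputs of an update are determined by its inputs. With $\beta_t=\Delta_i(\hat x_i^{t+1},\hat\lambda_i^{t+1})\ge0$,*

$$2\tilde x_j=y_j^{\rm in}-y_j^{\rm out},\qquad 2\tilde\lambda_j=y_j^{\rm in}+y_j^{\rm out}, \tag{4}$$

$$\sum_{j\in\mathcal N_i}\big(\|y_j^{\rm in}\|^2-\|y_j^{\rm out}\|^2\big)=4\beta_t. \tag{5}$$

*Proof.* Equation (3) says that $\tilde\lambda_j+\tilde x_j=y_j^{\rm in}$, which gives (4). The optimality condition for (2) is $A_i^T\hat\lambda_i^{t+1}\in\partial f_i(\hat x_i^{t+1})$. Fenchel's equality then gives $\beta_t=\sum_j\tilde\lambda_j^T\tilde x_j$, which is (5). Up to a constant, the objective in (2) depends on the neighbors only through the inputs. Its quadratic part is strictly convex in $(A_{ij}x_i)_j$, so all minimizers give the same outputs. ∎

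## III. Impartial Schedules

In this section we describe how information travels under a schedule and then state the criterion.

### A. The reading relation

For a time $t$ and a node $j$, let $t\cdot j=\max\{s<t:i_s=j\}$. The update at time $t$ *reads* the outputs of the times $t\cdot j$ with $j\in\mathcal N_{i_t}$. For a walk $W=(i_t,j_1,\dots,j_n)$ in $G$, put

$$t\cdot W=(\cdots(t\cdot j_1)\cdots)\cdot j_n.$$

The trivial walk gives $t$ itself. We write $s\preceq t$ if $s=t\cdot W$ for some walk $W$, and $s\prec t$ if also $s\ne t$.

Let $S_t$ be the set of neighbors of $i_t$ that are activated between $t$ and the next activation of $i_t$. These are the nodes that read time $t$. We call $t$ *live* if $S_t\neq\emptyset$, and put

$$T_{ij}=\{t:i_t=i,\ j\in S_t\},\qquad r_{ij}=\mathbb P(0\in T_{ij}).$$

**Lemma 2.**

*(a) The sets $T_{ij}$ and $T_{ji}$ alternate, and $r_{ij}=r_{ji}>0$. If $i_t=i$, then $t\cdot j$ is the last element of $T_{ij}\cup T_{ji}$ before $t$, and $t\cdot(i,j,i)$ is the last element of $T_{ij}$ before $t$.*

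*(b) Every $s\prec t$ is live. If $s\le t$, $s$ is live, and $i_s,i_t$ are equal or adjacent, then $s\preceq t$.*

*(c) Each map $t\mapsto t\cdot W$ is nondecreasing and tends to $\pm\infty$ with $t$.*

*Proof.* Keep only the activations of $i$ and $j$. They form alternating runs, and $T_{ij}\cup T_{ji}$ consists of the last elements of the runs. This gives (a).

A time that is read is live. Now let $s<t$, $i_s=i_t=i$ and $j\in S_s$. By (a), walking back and forth along $(i,j)$ from $t$ visits all earlier elements of $T_{ij}$, including $s$. If instead $i_s$ is adjacent to $i_t$, apply this to $s\le t\cdot i_s$. This proves (b). Part (c) holds for a single step and hence for every walk. ∎

### B. The criterion

The *view* $X_t$ is the directed graph with vertex set $\{s:s\preceq t\}$, root $t$, labels $i_s$, and arcs $s\to s\cdot j$ for $j\in\mathcal N_{i_s}$, with the time stamps erased. Formally, $X_t$ consists of $i_t$ and the countably many indicators $\mathbf 1\{t\cdot W=t\cdot W'\}$.

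**Definition 1.** A schedule is *impartial* if, for every node $i$, the conditional law of $X_0$ given $0\in T_{ij}$ is the same for all $j\in\mathcal N_i$.

Equivalently, on the event $i_0=i$, the ratio $\mathbb P(j\in S_0\mid X_0)/r_{ij}$ does not depend on $j$. Some neighbors may read more often than others, but the view must not change the proportions.

**Example 1.** The three schemes suggested in [1] are impartial. For a cyclic order, $T_{ij}$ does not depend on $j$. Poisson clocks and the random walk give Markov chains on $\mathcal V$, for which $S_0$ and $X_0$ are independent given $i_0$.

## IV. Convergence Analysis

In this section the schedule is impartial and the initial estimate is fixed. We first express the start of the algorithm in terms of views. We then construct an inequality that telescopes along every edge, and deduce the rate.

### A. Anchored runs

The iterates depend on the starting time, which a view does not record. To deal with this, let $\tau$ be a live time and let $\mathbf n\in\{0,1,\dots\}^{\mathcal V}$. From $\{s:s\preceq\tau\}$ remove the last $n_k$ activations of each node $k$, and call the remaining times *frozen*.

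In the *run anchored at* $(\tau,\mathbf n)$, a frozen time outputs the initial messages of its node. Every other live time computes its outputs from the messages that it reads. All sufficiently early live times are frozen by Lemma 2(b), so this is well defined. The quantities $\tilde x_j,\tilde\lambda_j,\beta_t$ are then given by (4) and (5).

The actual run is one of the anchored runs. Indeed, if $\tau$ is late enough, then every negative live time is $\preceq\tau$, and a suitable $\mathbf n$ freezes exactly these times. There are countably many pairs $(\tau,\mathbf n)$. By stationarity, it therefore suffices to prove almost sure asymptotic statements for the run anchored at $(0,\mathbf n)$, with $\mathbf n$ fixed, on the event that $0$ is live. We consider this run from now on.

Let $U=\{t\text{ live}:0\prec t\}$. If $0$ is live, $U$ contains all sufficiently late live times; otherwise it is empty. A process $(\phi_t)_{t\in U}$ is *visible* if $\phi_t$ is a fixed measurable function of $X_t$ with the vertex $0$ marked. A subset of $U$ is visible if its indicator is. All inputs and outputs of the anchored run are visible.

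**Lemma 3.** *For a visible $\phi\ge0$, the quantity*

$$\Lambda_i[\phi]=\frac1{r_{ij}}\,\mathbb E\sum_{t\in U\cap T_{ij}}\phi_t$$

*does not depend on $j\in\mathcal N_i$.*

*Proof.* Write $\phi_t=\phi(X_t,0)$, where the second argument is the marked vertex. Shifting the term with index $t$ back by $t$ gives

$$\mathbb E\sum_{t\in U\cap T_{ij}}\phi(X_t,0)=\mathbb E\Big[\mathbf 1\{0\in T_{ij}\}\sum_{s\prec0}\phi(X_0,s)\Big].$$

The inner sum is a function of $X_0$, so Definition 1 applies. ∎

We extend $\Lambda_i$ by linearity to visible $\phi$ with $\Lambda_i[|\phi|]<\infty$.

### B. Constructing an inequality

A set $D\subseteq U$ is *hereditary* if $s\in U$ and $s\preceq t\in D$ imply $s\in D$. Let $U_M$ be the set of $t\in U$ such that no $s\in U$ with $s\preceq t$ reads, from a time outside $U$, a message of norm greater than $M$. This set is visible and hereditary. Only finitely many messages enter $U$ from outside, so almost surely $U_M=U$ for all large $M$.

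For finite $D$, let $y_{ij}^D$ be the output on the edge $(i,j)$ at the last time in $D\cap(T_{ij}\cup T_{ji})$. If there is no such time, put $y_{ij}^D=0$.

**Lemma 4.** *Let $D\subseteq U_M$ be visible and hereditary, and let $C_M=M^2\sum_{(i,j)\in\mathcal E}1/r_{ij}$. Then $4\sum_i\Lambda_i[\mathbf 1_D\beta]\le C_M$. If $D$ is almost surely finite, then*

$$4\sum_{i\in\mathcal V}\Lambda_i[\mathbf 1_D\beta]+\sum_{(i,j)\in\mathcal E}\frac{\mathbb E\|y^D_{ij}\|^2}{r_{ij}}\le C_M. \tag{6}$$

*Proof.* First replace $D$ by the set of $t\in D$ for which at most $N$ elements of $U$ are $\preceq t$. This set is visible and hereditary. It has at most $mN$ elements by Lemma 2(b). By (5), its inputs and outputs are bounded by a deterministic constant.

Put $\delta_j(t)=\|y_j^{\rm in}(t)\|^2-\|y_j^{\rm out}(t)\|^2$. The elements of $T_{ij}\cup T_{ji}$ in $D$ form an initial segment of those in $U$. Each reads the output of its predecessor, and the first reads from outside $U$. Hence

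$$\sum_{t\in D\cap T_{ij}}\delta_j(t)+\sum_{t\in D\cap T_{ji}}\delta_i(t)\le M^2-\|y_{ij}^D\|^2 .$$

Divide by $r_{ij}$, take expectations and sum over the edges. By Lemma 3, the left side becomes $\sum_i\Lambda_i[\mathbf 1_D\sum_j\delta_j]$. Together with (5), this gives (6) for the truncated set. Both claims follow from Fatou's lemma as $N\to\infty$. ∎

### C. Convergence rate

We weight each estimate by the number of neighbors that read it. A node knows this number by the time of its next activation. Define

$$(\bar x_i^K,\bar\lambda_i^K)=\frac{\sum_{0\le t<K,\ i_t=i}|S_t|\,(\hat x_i^{t+1},\hat\lambda_i^{t+1})}{\sum_{0\le t<K,\ i_t=i}|S_t|}. \tag{7}$$

**Theorem 1.** *Under Assumptions 1 and 2, let the schedule be impartial. For all $P_{ij}\succ0$, every initial estimate and every $\varepsilon>0$, almost surely*

$$0\le\Delta(\bar x^K,\bar\lambda^K)=O(1/K), \tag{8}$$

$$\|A_{ij}\bar x_i^K+A_{ji}\bar x_j^K-c_{ij}\|+\|\bar\lambda^K_{i|j}-\bar\lambda^K_{j|i}\|=o(K^{-1/2+\varepsilon})\quad\forall(i,j)\in\mathcal E. \tag{9}$$

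*The constant in (8) may depend on the realization. If $f_i$ is strongly convex, then also $\hat x_i^t\to x_i^\star$ almost surely.*

*Proof.* Apply Lemma 4 with $D=U_M$ for every integer $M$. It follows that the sum of $\beta_t$ over the live times $t\ge0$ is almost surely finite. The denominator in (7) grows linearly by the ergodic theorem. Jensen's inequality for each $\Delta_i$ now gives (8).

If $f_i$ is strongly convex, then $\beta_t$ dominates a multiple of $\|\hat x_i^{t+1}-x_i^\star\|^2$ when $i_t=i$. This gives convergence along the live activations. An activation that is not live produces the same estimate as the next activation of that node, so the whole sequence converges.

The proof of (9) is in Appendix A. ∎

## V. Divergence Analysis

In this section we prove the converse. We first show that PDMM can simulate any contraction whose outputs are sent around closed walks. We then show that a node can compute a signal that detects the failure of impartiality. Finally, we use this signal to amplify a slowly rotating message.

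### A. From contractions to convex functions

**Lemma 5.** *For every contraction $F:\mathbb R^p\to\mathbb R^q$ there is a smooth strongly convex $f$ on $\mathbb R^{p+q}$ with $\operatorname{prox}_f(u,0)=\frac12(u,-F(u))$ for all $u$. If $F$ is linear, $f$ can be chosen quadratic.*

*Proof.* Write $F=\varrho F_0$ with $0<\varrho<1$ and $F_0$ nonexpansive. Put $J=\operatorname{diag}(I_p,-I_q)$, $Q(x)=\frac12x^TJx$ and $\mathcal M=\{\frac12(u,-F_0(u)):u\in\mathbb R^p\}$. Then $Q(x-x')\ge0$ for $x,x'\in\mathcal M$. Consider the closed convex function

$$f_0(x)=\sup_{x'\in\mathcal M}\big[x^TJx'-Q(x')\big]=Q(x)-\inf_{x'\in\mathcal M}Q(x-x').$$

For $x=\frac12(u,-F_0(u))$ the supremum is attained at $x'=x$, so $Jx\in\partial f_0(x)$. Since $x+Jx=(u,0)$, we get $\operatorname{prox}_{f_0}(u,0)=x$.

The map $\frac{1-\varrho}2I+\varrho\operatorname{prox}_{f_0}$ sends $(u,0)$ to $\frac12(u,-F(u))$. It is the gradient of a strongly convex function $\phi$, and its Lipschitz constant is at most $\frac{1+\varrho}2<1$. By conjugate duality, $f=\phi^*-\frac12\|\cdot\|^2$ is smooth and strongly convex, and $\operatorname{prox}_f=\nabla\phi$. For linear $F$, use instead $\phi(u,v)=\frac14(\|u\|^2+\|v\|^2)-\frac12v^TFu$. ∎

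We identify $\mathbb C$ with $\mathbb R^2$ and write $\iota=\sqrt{-1}$.

**Lemma 6.** *Let $W_1,\dots,W_R$ be nontrivial closed walks at a node $o$. Let $\Phi:\mathbb C^R\to\mathbb C^R$ be a contraction with $\Phi(0)=0$, and let $\zeta^0\in\mathbb C^R$. For the activations $t\ge0$ of $o$ define*

$$\zeta_r(t)=\begin{cases}\Phi_r(\zeta(t\cdot W_r)),&t\cdot W_r\ge0,\\ \zeta_r^0,&\text{otherwise.}\end{cases}$$

*For any penalties $P_{ij}=\gamma_{ij}I$ there are an initial estimate and a problem (1), with smooth strongly convex $f_i$ and solution $0$, such that $\|\hat x_o^{t+1}\|\ge\frac12\|\zeta(t)\|$ under every schedule. If $\Phi$ is linear, the $f_i$ can be chosen quadratic.*

*Proof.* Traverse each $W_r$ in reverse, and give every hop its own complex coordinate. Let $H_{i|j}$ be the space of the coordinates on the directed edge from $i$ to $j$, together with one unused coordinate.

Define maps $F_i:\bigoplus_jH_{j|i}\to\bigoplus_jH_{i|j}$ as follows. At each intermediate stop of a walk, the node multiplies the arriving coordinate by $\varrho$ and puts it on the next hop. In addition, node $o$ applies $\Phi$ to the $R$ last hops and puts $\varrho^{1-|W_r|}\Phi_r$ on the first hop of walk $r$. Unused coordinates are set to zero. For $\varrho<1$ close to $1$, every $F_i$ is a contraction.

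Initialize hop $h$ of walk $r$ to $\varrho^{h-|W_r|}\zeta_r^0$. If each activated node applies its map, then the last hops read by $o$ at time $t$ carry $\zeta(t)$.

It remains to realize these maps by PDMM. Let $x_i$ have one block in $H_{j|i}\oplus H_{i|j}$ for each neighbor $j$. Let $A_{ij}$ be $\gamma_{ij}^{-1/2}$ times the projection onto this block, let $c_{ij}=0$, and take $f_i$ from Lemma 5. Since $F_i(0)=0$, Assumption 1 holds with $(x^\star,\lambda^\star)=(0,0)$. The updates become

$$\hat x_i=\operatorname{prox}_{f_i}(y^{\rm in}),\qquad y^{\rm out}=y^{\rm in}-2\hat x_i.$$

Thus the input $(u,0)$ gives the output $(0,F_i(u))$, and $\|\hat x_i\|\ge\frac12\|u\|$. The required initial messages are obtained from $\hat x^0=0$ and a suitable $\hat\lambda^0$. ∎

### B. Detecting the bias

Fix a node $o$ with two neighbors $a,b$, and put $L_a=(o,a,o)$ and $L_b=(o,b,o)$. Enumerate $T=T_{oa}\cup T_{ob}$ as $\cdots<t_{-1}<0\le t_0<t_1<\cdots$.

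Let $\mathbb P^0=\mathbb P(\,\cdot\mid0\in T)$. Under $\mathbb P^0$, the shift from $t_n$ to $t_{n+1}$ is measure preserving and ergodic, because it is an induced transformation [17]. The resulting ergodic averages converge under $\mathbb P$ as well. Put

$$\chi_n^a=\mathbf 1\{t_n\in T_{oa}\},\quad \chi_n^b=\mathbf 1\{t_n\in T_{ob}\},\quad c_n=\tfrac12(\chi_n^a+\chi_n^b),\quad e_n=\tfrac12(\chi_n^a-\chi_n^b).$$

Thus $(c_n,e_n)$ is $(\frac12,\pm\frac12)$ or $(1,0)$. For a bounded real sequence $g_n$ that is a fixed function of the schedule seen from $t_n$, let $\theta$ and $\xi$ be the unique bounded solutions on $\mathbb Z$ of

$$\theta_{n+1}=(1-c_n)\theta_n+e_n,\qquad \xi_{n+1}=(1-c_n)\xi_n+c_ng_n. \tag{10}$$

The *gain* of $g$ is the linear functional

$$\Gamma(g)=\mathbb E^0[e_0(g_0-\xi_0)].$$

For an activation $t$ of $o$, let $n(t)=\min\{n:t_n\ge t\}$. For a closed walk $W$ at $o$, put $n\cdot W=n(t_n\cdot W)$.

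**Lemma 7.** *Suppose that the laws of $X_0$ given $0\in T_{oa}$ and given $0\in T_{ob}$ differ. Then there are a finite nonempty set $\mathcal W$ of nontrivial closed walks at $o$ and a real $C^1$ function $\psi_0$ such that*

$$g_n=\psi_0\big(\theta_n,(\theta_{n\cdot W})_{W\in\mathcal W}\big) \tag{11}$$

*has $\Gamma(g)>0$.*

*Proof.* See Appendix B. ∎

### C. Turning the bias into growth

Let $0<\omega\le1/30$ and $\mu=1+\iota\omega-\omega^2$, so that $|\mu|^2=1-\omega^2+\omega^4$. Consider complex sequences with $u_0=v_0=1$ and

$$u_{n+1}=\begin{cases}w_n(\mu+\omega\tilde g_n),&\chi_n^a=1,\\u_n,&\chi^a_n=0,\end{cases}\qquad v_{n+1}=\begin{cases}w_n(\mu-\omega\tilde g_n),&\chi_n^b=1,\\v_n,&\chi^b_n=0,\end{cases} \tag{12}$$

where $w_n=\frac12(u_n+v_n)$ and $|\tilde g_n|\le1$. Put $z_n=(u_n-v_n)/(2\omega w_n)$. The damping in $\mu$ is of order $\omega^2$. The next lemma shows that the gain acts at order $\omega$.

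**Lemma 8.** *We have $w_n\ne0$, $|z_n|\le3$, $|w_{n+1}/w_n-1|\le3\omega$, and*

$$z_{n+1}=(1-c_n)z_n+\iota e_n+c_n\tilde g_n+O(\omega). \tag{13}$$

*For $g$ as in (10), let $\delta=\limsup_N\frac1N\sum_{0\le n<N}|\tilde g_n-g_n|$. Then almost surely*

$$\liminf_{N\to\infty}\frac1N\log|w_N|\ge\omega\big(\Gamma(g)-2\delta-C\omega\big). \tag{14}$$

*The constant $C$ and the constant in (13) are absolute.*

*Proof.* Put $q_n=c_n(\iota-\omega)+e_n(\tilde g_n-z_n)$. Adding and subtracting the two equations in (12) gives

$$w_{n+1}=w_n(1+\omega q_n),\qquad z_{n+1}=\frac{(1-c_n)z_n+e_n(\iota-\omega)+c_n\tilde g_n}{1+\omega q_n}.$$

If $|z_n|\le3$, then $|q_n|\le3$ and $|z_{n+1}|\le2.51/0.9<3$. Since $z_0=0$, the bounds follow by induction, and so does (13).

By (10) and (13),

$$|\operatorname{Re}z_{n+1}-\xi_{n+1}|\le\tfrac12|\operatorname{Re}z_n-\xi_n|+|\tilde g_n-g_n|+O(\omega).$$

The upper Cesàro limit of $|\operatorname{Re}z_n-\xi_n|$ is therefore at most $2\delta+O(\omega)$. Moreover,

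$$\log|1+\omega q_n|=\omega e_n\operatorname{Re}(\tilde g_n-z_n)+O(\omega^2).$$

Sum over $n$, use $|e_n|\le\frac12$, and apply the ergodic theorem to $e_n(g_n-\xi_n)$. This gives (14). ∎

We can now prove that the criterion is necessary.

**Theorem 2.** *Under Assumption 2, suppose that the schedule is not impartial, and let penalties $P_{ij}=\gamma_{ij}I$ be given. There are a problem (1) on $G$, with smooth strongly convex $f_i$ and satisfying Assumption 1, and an initial estimate such that almost surely*

$$\liminf_{t\to\infty}\frac1t\log\|\hat x^t-x^\star\|>0.$$

*The averages (7) are almost surely unbounded.*

*Proof.* Choose $o,a,b$ for which Definition 1 fails, and take $\mathcal W,\psi_0,g$ from Lemma 7. Let $\psi$ be a real, compactly supported $C^1$ function on $\mathbb C^{1+|\mathcal W|}$ that equals $\psi_0(\operatorname{Im}\,\cdot\,)$ wherever all coordinates have modulus at most $3$. With $\sigma=|\mathcal W|^{-1/2}$, define

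$$\Psi(w,d,p)=w\,\psi\Big(\frac dw,\frac p{\sigma w}\Big)\quad(w\ne0),\qquad\Psi(0,d,p)=0.$$

This map is continuous. Its derivative is bounded on $\{w\ne0\}$ because $\psi$ has compact support. Hence $\Psi$ is Lipschitz. Fix $\kappa>0$, independently of $\omega$, such that $\kappa\operatorname{Lip}(\Psi)\le\frac12$ and $\kappa|\psi|\le1$.

*The contraction.* We use the walks $L_a$, $L_b$ and $W\in\mathcal W$, with coordinates $u$, $v$ and $p=(p_W)$ and initial values $1$, $1$ and $0$. With $w=\frac12(u+v)$ and $d=\frac12(u-v)$, define $\Phi$ by

$$u'=\mu w+\kappa\Psi(\omega w,d,p),\qquad v'=\mu w-\kappa\Psi(\omega w,d,p),\qquad p'_W=\sigma d.$$

Suppose that two inputs differ by $(\dot w,\dot d,\dot p)$. Their squared distance is $2|\dot w|^2+2|\dot d|^2+\|\dot p\|^2$. The squared distance of their images is at most

$$\big(2|\mu|^2+\tfrac12\omega^2\big)|\dot w|^2+\tfrac32|\dot d|^2+\tfrac12\|\dot p\|^2 .$$

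The first coefficient is less than $2$, so $\Phi$ is a contraction and Lemma 6 applies.

*The recursion.* By Lemma 2(a), the values $u,v$ read at an activation $t\ge0$ of $o$ equal those read at $t_{n(t)}$. The values read at the times $t_n$ obey (12) with real $\tilde g_n$ of modulus at most $1$. For all large $n$,

$$\tilde g_n=\kappa\psi\Big(z_n,\Big(z_{n\cdot W}\frac{w_{n\cdot W}}{w_n}\Big)_{W\in\mathcal W}\Big).$$

Taking imaginary parts in (13) gives $\operatorname{Im}z_n=\theta_n+O(\omega)$ for all large $n$.

*The growth.* Call $n$ good if $n-n\cdot W\le\omega^{-1/2}$ for all $W\in\mathcal W$. For large good $n$, Lemma 8 gives $w_{n\cdot W}/w_n=1+O(\omega^{1/2})$. Therefore $\tilde g_n=\kappa g_n+O(\omega^{1/2})$, with a constant depending only on $\psi$.

The lags $n-n\cdot W$ are finite and stationary. The density of the indices that are not good is thus a deterministic number, which tends to zero with $\omega$. Applying (14) to $\kappa g$ gives

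$$\liminf_{N\to\infty}\frac1N\log|w_N|\ge\omega\big(\kappa\Gamma(g)-o(1)\big)\qquad(\omega\to0),$$

with a deterministic error term. Fix $\omega$ so that the right side is positive.

Lemma 6 gives $\|\hat x_o^{t+1}\|\ge\frac12|w_{n(t)}|$ at every activation $t$ of $o$. Since $n(t)/t\to\mathbb P(0\in T)>0$, and the gaps between activations of $o$ are $o(t)$, the growth is exponential. Finally, if the averages (7) were bounded, then differencing their numerators would give $\hat x_o^{t+1}=O(t)$ at live activations of $o$, a contradiction. ∎

**Remark 1.** The problem in Theorem 2 depends on the law of the schedule and on the penalties, but not on the realization. Its constraints couple blocks of neighboring variables. The theorem makes no claim about the subclass of consensus problems, or about penalties tuned to the problem.

## VI. Application to Particular Schedules

In this section we apply the criterion to shared randomness, to deterministic orders, and to random reshuffling.

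### A. Shared randomness

Consider the path $1,2,\dots,m$ with $m\ge4$, and divide time into slots. In slot $n$, every node $i\equiv n\pmod 2$ tosses a fair coin $Z_{i,n}$. The nodes with $Z_{i,n}=1$ are activated in increasing order. All coins are independent, except that the last node replays those of the first:

$$Z_{m,n+\ell}=Z_{1,n},\qquad \ell\ge0,\quad\ell\equiv m-1\pmod2 .$$

This models two devices that use the same random stream with an offset. For every $\ell$, the coins within each neighborhood are independent. For every $\ell>0$, an observer of the whole network knows the coins of node $m$ in advance. Neither fact decides convergence.

**Theorem 3.** *This schedule is impartial if and only if $\ell<m-1$. Hence Theorem 1 applies when the lag is smaller than the distance between the two ends, and Theorem 2 applies otherwise.*

*Proof.* Only interior nodes $o$ need checking. Condition on $Z_{o,n}=1$, and let $t$ be that activation. Every step of a walk goes back at least one slot. So $X_t$ depends only on the coins $Z_{i,n'}$ with $n'\le n-|i-o|$. The set $S_t$ depends only on those with $|i-o|\le1$ and $n'>n$.

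These two families share a coin only if $o=m-1$ and $n'+\ell>n$ for some $n'\le n-(m-2)$. This requires $\ell\ge m-1$. For smaller $\ell$, $X_t$ and $S_t$ are independent, so the schedule is impartial.

Now let $\ell\ge m-1$ and $o=m-1$. Put $s=t\cdot(m-1,\dots,2)$ and $s'=s\cdot(2,3,2)$. The event $E=\{s\cdot1=s'\cdot1\}$ is determined by $X_t$. It says that all coins of node $1$ between $s'$ and $s$ are zero. Each event $E_j=\{j\notin S_t\}$, for $j\in\{m-2,m\}$, has probability $1/3$, and $E_{m-2}$ is independent of $E$.

Condition further on the coins $\mathcal I$ of the interior nodes. Then each of $E$ and $E_m$ says that a specified finite set of coins vanishes. Hence

$$\mathbb P(E\cap E_m\mid\mathcal I)\ge\mathbb P(E\mid\mathcal I)\,\mathbb P(E_m\mid\mathcal I),$$

with strict inequality when the two sets overlap. With positive probability, $s$ lies in slot $n-m+3$ and $s'$ lies before slot $n+1-\ell$. Both sets then contain $Z_{1,n+1-\ell}=Z_{m,n+1}$.

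The two factors on the right are independent, since one depends on past interior coins and the other on future ones. Therefore $\mathbb P(E\cap E_m)>\mathbb P(E)/3$, and

$$\mathbb P(E\mid m\in S_t)<\mathbb P(E)=\mathbb P(E\mid m-2\in S_t).$$

So Definition 1 fails. ∎

### B. Deterministic orders and random reshuffling

Call a schedule *equivalent to a cyclic one* if almost surely every live time is read by all neighbors of its node. The live activations of adjacent nodes then alternate. Order the nodes by their first live activation at a time $t\ge0$. The $k$th live activation of a node reads the $k$th of its earlier neighbors and the $(k-1)$th of its later ones. So the live updates produce exactly the iterates of a cyclic scheme.

**Corollary 1.** *A schedule that satisfies Assumption 2 and has zero entropy rate is impartial if and only if it is equivalent to a cyclic one. This applies in particular to periodic schedules.*

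*Proof.* If the schedule is equivalent to a cyclic one, then $T_{ij}$ does not depend on $j$.

Conversely, take any $o,a,b$ as in Section V-B. By Abramov's formula [17], the process $(e_n)$ has zero entropy, so $e_0$ is a function of $(e_n)_{n<0}$. By Lemma 2(a) and (b), this past is determined by $X_0$. Now $e_0\ge0$ when $0\in T_{oa}$, and $e_0\le0$ when $0\in T_{ob}$. Impartiality therefore forces $e_0=0$, that is, $T_{oa}=T_{ob}$. ∎

For example, the forward-backward sweep $1,2,3,2,1,2,3,2,\dots$ on a three-node path is not impartial.

In *random reshuffling*, each round activates all nodes once, in an independent uniformly random order. For this schedule and for periodic ones, the counterexample can be simplified.

**Theorem 4.** *Let $G$ be connected with $m\ge3$. Let the schedule be random reshuffling, or a periodic schedule that activates every node and is not equivalent to a cyclic one. Then the conclusion of Theorem 2 holds with strongly convex quadratic functions $f_i$.*

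*Proof.* See Appendix C. ∎

By Theorem 1, PDMM solves these same quadratic problems under every fixed cyclic order and under independent uniform sampling.

## VII. Conclusion

We have determined how far the asynchronous guarantee of [1] extends among stationary ergodic schedules, for reciprocal penalties, one active node per iteration and reliable links. An almost sure $O(1/K)$ bound holds for all problems satisfying Assumption 1 exactly when the schedule is impartial. Every other schedule admits exponential divergence on a smooth strongly convex problem. Dependence in a schedule is thus harmful precisely when messages can bring a node evidence about which of its neighbors will read it. The corresponding criteria for $P_{d,ij}\succ P_{p,ij}^{-1}$, for lossy links, and for consensus problems are not addressed here.

## Appendix A: Proof of (9)

We use the anchored run of Section IV, conditioned on $0$ being live. Fix $i$ and $j\in\mathcal N_i$. Let $\tau_1<\tau_2<\cdots$ be the activations of $i$ in $U$, and put $I_n^2=\sum_k\|y_k^{\rm in}(\tau_n)\|^2$.

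*Size of the messages.* The set $D=\{t\in U_M:\tau_n\not\preceq t\}$ is visible, hereditary and finite. Suppose that $\tau_n\in U_M$. By Lemma 2, each input $y_k^{\rm in}(\tau_n)$ either comes from outside $U$, and so has norm at most $M$, or equals $y_{ik}^D$. Hence (6) gives

$$\sup_n\mathbb E\big[I_n^2\,\mathbf 1\{\tau_n\in U_M\}\big]<\infty. \tag{15}$$

Since $U_M=U$ for large $M$, we have $\sum_nn^{-1-2\varepsilon}I_n^2<\infty$ almost surely. Kronecker's lemma and the Cauchy–Schwarz inequality give

$$I_N=o(N^{1/2+\varepsilon}),\qquad\sum_{n\le N}I_n=o(N^{1+\varepsilon}). \tag{16}$$

*Changing the weights.* Put $r_i=\sum_kr_{ik}$ and

$$\eta_n=\frac{r_{ij}}{r_i}|S_{\tau_n}|-\mathbf 1\{j\in S_{\tau_n}\}.$$

Let $\mathcal G_n$ be generated by the marked view at $\tau_n$. By Lemma 2, these $\sigma$-fields increase and $\eta_n$ is $\mathcal G_{n+1}$-measurable. Lemma 3, applied to visible processes supported at $\tau_n$, gives $\mathbb E[\eta_n\mid\mathcal G_n]=0$.

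Let $\phi_n$ be $1$, $\tilde x_j(\tau_n)$ or $\tilde\lambda_j(\tau_n)$. It is $\mathcal G_n$-measurable, and its norm is at most $\max(1,I_n)$. By (15), the martingale $\sum_nn^{-1/2-\varepsilon}\eta_n\phi_n\mathbf 1\{\tau_n\in U_M\}$ is bounded in $L^2$. Kronecker's lemma gives, almost surely,

$$\sum_{n\le N}\eta_n\phi_n=o(N^{1/2+\varepsilon}). \tag{17}$$

Statements (16) and (17) are unaffected by finitely many terms, so they hold for the actual run. Let $N_K=|T_{ij}\cap[0,K)|$. This number is asymptotic to $r_{ij}K$, and it differs from $|T_{ji}\cap[0,K)|$ by at most one. By (16) and (17), the average of $\phi\in\{\tilde x_j,\tilde\lambda_j\}$ with the weights in (7) equals

$$\frac1{N_K}\sum_{t\in T_{ij}\cap[0,K)}\phi(t)+o(K^{-1/2+2\varepsilon}).$$

The same holds with $i$ and $j$ exchanged and with the same $N_K$.

*Telescoping.* By (4) and Lemma 2(a), both

$$\sum_{T_{ij}\cap[0,K)}\tilde x_j+\sum_{T_{ji}\cap[0,K)}\tilde x_i\qquad\text{and}\qquad\sum_{T_{ij}\cap[0,K)}\tilde\lambda_j-\sum_{T_{ji}\cap[0,K)}\tilde\lambda_i$$

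telescope to a combination of the first input and the last output on the edge. They are $o(K^{1/2+\varepsilon})$ by (16). After division by $N_K$ they equal, up to the error above, the two residuals in (9) multiplied by $P_{ij}^{1/2}$ and $P_{ij}^{-1/2}$ respectively. Since $\varepsilon$ is arbitrary, (9) follows. ∎

## Appendix B: Proof of Lemma 7

We work under $\mathbb P^0$, so that $t_0=0$. For an activation $t$ of $o$, let $Y(t)=(\theta_{n(t\cdot W)})_W$, where $W$ ranges over all closed walks at $o$, including the trivial one. Put $Y_n=Y(t_n)$ and $\mathbf e_n=(e_{n-1},e_{n-2},\dots)$.

*Step 1: $Y(t)$ determines $\mathbf e_{n(t)}$ and all $Y_k$ with $k<n(t)$.*

We have $|\theta_n|\le1$. Equality would force all earlier $e_k$ to equal $\frac12$, or all to equal $-\frac12$. This is impossible because $T_{oa}$ and $T_{ob}$ are unbounded below. So $|\theta_n|<1$, and (10) gives $\operatorname{sign}\theta_n=2e_{n-1}$.

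Thus $Y(t)$ determines $e_{n(t)-1}$, and with it a node $j\in\{a,b\}$ such that $t_{n(t)-1}\in T_{oj}$. By Lemma 2(a), $t\cdot L_j=t_{n(t)-1}$, so $Y(t)$ determines $Y_{n(t)-1}$. Iterating proves the claim.

*Step 2: the laws of $Y_0$ given $\chi_0^a=1$ and given $\chi_0^b=1$ differ.*

Suppose first that $\mathbf e_0=\mathbf e_{-p}$ with positive probability for some $p\ge1$. The events $\{\mathbf e_n=\mathbf e_{n-p}\}$ decrease with $n$ and have equal probabilities. Their intersection is invariant, so it has probability one. Then $e_0=e_{-p}$ is a function of $Y_0$. If the two laws of $Y_0$ agreed, the inequalities $e_0\ge0$ on $\{\chi_0^a=1\}$ and $e_0\le0$ on $\{\chi_0^b=1\}$ would give $e_0=0$. This means $T_{oa}=T_{ob}$, contrary to the hypothesis.

In the remaining case, the sequences $\mathbf e_n$ are almost surely all distinct. By Step 1, $Y_0$ determines $\mathbf e_{n(t_0\cdot W)}$ for every closed walk $W$. It therefore determines whether $n(t_0\cdot W)=n(t_0\cdot W')$. We claim that two vertices $s,s'$ of $X_0$ with the same label $k$ are equal if and only if

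$$n(s\cdot V)=n(s'\cdot V)\quad\text{for every walk $V$ from $k$ to $o$}. \tag{18}$$

Suppose that $s<s'$ and that (18) holds. The time $s$ is live. Choose $j\in S_s$ and put $L=(k,j,k)$. Lemma 2(a) gives $s\le s'\cdot L$. For a fixed walk $V$ from $k$ to $o$ and all $q\ge0$, monotonicity gives

$$n(s\cdot L^qV)\le n(s'\cdot L^{q+1}V)\le n(s'\cdot L^qV).$$

The outer terms are equal by (18). So $n(s'\cdot L^qV)$ is constant in $q$, although it tends to $-\infty$. This contradiction proves the claim.

Thus $X_0$ is almost surely a measurable function of $Y_0$. The two laws of $X_0$ differ, so those of $Y_0$ differ as well.

*Step 3: some bounded function of $Y_0$ has positive gain.*

By Step 2, some event determined by $Y_0$ has different probabilities under the two conditionings. Subtract a constant from its indicator to obtain $h_n=h(Y_n)$ with $|h|\le1$ and $\mathbb E^0[c_0h_0]=0$. Then

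$$\mathbb E^0[\chi_0^ah_0]=\mathbb E^0[e_0h_0]=-\mathbb E^0[\chi_0^bh_0].$$

This number is nonzero, since the two conditional means differ. Changing the sign of $h$ if necessary, we make it positive.

For $0<\eta<1$, let $\bar h$ be the bounded solution of $\bar h_{n+1}=\bar h_n+\eta c_n(h_n-\bar h_n)$. Then $|\bar h_n|\le1$, and $\bar h_n$ is a function of $Y_n$ by Step 1. For $g=h-\bar h+\bar h/\eta$, the solution of (10) is $\xi=\bar h/\eta$. Hence

$$\Gamma(g)=\mathbb E^0[e_0h_0]-\mathbb E^0[e_0\bar h_0].$$

We show that the last term vanishes as $\eta\to0$. Squaring the recursion and using stationarity gives

$$\mathbb E^0[c_0\bar h_0^2]\le\mathbb E^0[c_0h_0\bar h_0]+2\eta.$$

Since $|\bar h_n-\bar h_0|\le2\eta n$, stationarity also gives, for every $N$,

$$\mathbb E^0[c_0h_0\bar h_0]\le\mathbb E^0\Big|\frac1N\sum_{0\le n<N}c_nh_n\Big|+2\eta N .$$

Let $\eta\to0$ and then $N\to\infty$. By the ergodic theorem and $c_0\ge\frac12$, we get $\bar h_0\to0$ in $L^2$. So $\Gamma(g)>0$ for small $\eta$.

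*Step 4: approximation.*

By (10), $|\xi_0|\le\sum_{k\ge1}2^{1-k}|g_{-k}|$, so $|\Gamma(g)|\le\frac32\mathbb E^0|g_0|$. The variable $Y_0$ takes values in a countable product of copies of $[-1,1]$. Polynomials in finitely many coordinates are dense in $L^1$ of its law. One of them therefore has positive gain. It has the form (11), after adding an unused walk if necessary. ∎

## Appendix C: Proof of Theorem 4

For a sequence $g$ and a concatenation $W$ of copies of $L_a$ and $L_b$, possibly empty, write $g^W_n=g_{n\cdot W}$. We first show that it suffices to find such a $W$ with bounded lags $n-n\cdot W$ and $\Gamma(\theta^W)\ne0$. We then find one in each of the two cases.

*A linear contraction.* Let $\kappa$ be small, with the sign of $\Gamma(\theta^W)$, and put $\omega=\kappa^2$. In the proof of Theorem 2, use the walks $L_a,L_b,W$ and the linear map

$$u'=\mu w-\iota\kappa p,\qquad v'=\mu w+\iota\kappa p,\qquad p'=d.$$

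If $W$ is trivial, omit the third walk and use $d$ in place of $p$. In either case the map is a contraction for small $\kappa$.

Recursion (12) holds with $\tilde g_n=-\iota\kappa z_{n\cdot W}w_{n\cdot W}/w_n$, or with $\tilde g_n=0$ if $n\cdot W<0$. Since the lags are bounded, the induction in Lemma 8 gives $\tilde g_n=O(|\kappa|)$ at every step, and in particular $|\tilde g_n|\le1$.

By (13), $z_n=\iota\theta_n+O(|\kappa|)$ for large $n$. Thus $\tilde g_n=\kappa\theta_n^W+O(\kappa^2)$. The right side of (14), applied to $\kappa\theta^W$, is at least $\omega(\kappa\Gamma(\theta^W)-O(\kappa^2))$, which is positive for small $\kappa$. Lemma 6 supplies the quadratic problem, and the proof ends as for Theorem 2.

*Periodic schedules.* All lags are bounded. Choose $o,a,b$ with $T_{oa}\ne T_{ob}$, and let $N$ be a period of $(e_n)$. Suppose that $\Gamma(\theta^W)=0$ for all $W$. For an $N$-periodic $g$, define $\varphi$ and $\rho$, up to constants, by

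$$\varphi_{n+1}-\varphi_n=c_n-e_n\theta_n,\qquad\rho_{n+1}-\rho_n=e_n(g_n-\xi_n).$$

By (10), the sequences $\varphi+\theta$ and $\rho+\xi$ change only when $\chi_n^a=1$, and they then take the values $\varphi_n+1$ and $\rho_n+g_n$. Likewise, $\varphi-\theta$ and $\rho-\xi$ change only when $\chi_n^b=1$, and they then take the values $\varphi_n+1$ and $\rho_n-g_n$. Hence

$$\varphi-\varphi^{L_a}=1-\theta,\qquad\varphi-\varphi^{L_b}=1+\theta,\qquad 2\rho-\rho^{L_a}-\rho^{L_b}=g^{L_a}-g^{L_b}. \tag{19}$$

Let $\nu$ be a stationary distribution of the Markov chain on $\mathbb Z/N\mathbb Z$ that moves from $n$ to $n\cdot L_a$ or $n\cdot L_b$ with equal probabilities. If $\Gamma(g)=0$, then $\rho$ is periodic, and the last identity in (19) gives $\nu(g^{L_a})=\nu(g^{L_b})=\nu(g)$.

By induction on the length of $W$, all the means $\nu(\theta^W)$ equal one number $\vartheta\in(-1,1)$. If $W$ contains $k_a$ copies of $L_a$ and $k_b$ copies of $L_b$, the first two identities in (19) give

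$$\nu(\varphi-\varphi^W)=k_a(1-\vartheta)+k_b(1+\vartheta). \tag{20}$$

Call $W$ a *lap* if $n\cdot W=n-N$ for some $n$. For a lap, monotonicity gives $n'\cdot W^q=n'-qN+O(1)$ for all $n'$. Applying (20) to $W^q$ and letting $q\to\infty$ shows that the right side of (20) equals $\varphi_N-\varphi_0$ for every lap.

Let $N_a$ be the number of indices in a period with $\chi_n^a=1$. Then $L_a^{N_a}$ is a lap. Another lap steps back one index at a time, using $L_a$ whenever possible and $L_b$ otherwise. It has $k_a=N_a$ and $k_b=N-N_a$. Comparing the two gives $(N-N_a)(1+\vartheta)=0$, so $T_{oa}=T$. By symmetry $T_{ob}=T$, a contradiction.

*Random reshuffling.* Take any node $o$ with two neighbors $a,b$, and let $W$ be trivial. We index (10) by rounds. This inserts steps with $c_n=e_n=0$, which only multiplies the gain by a positive constant.

Let $\alpha_n$ and $\alpha_n'$ indicate that $a$ and $b$, respectively, precede $o$ in round $n$. Put $\sigma_n=\alpha_n-\alpha_n'$. Then

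$$\chi_n^a=1-\alpha_n+\alpha_n\alpha_{n+1},\qquad\chi_n^b=1-\alpha'_n+\alpha'_n\alpha'_{n+1}.$$

Also $\mathbb E\alpha_n=\mathbb E\alpha_n'=\frac12$ and $\mathbb E[\sigma_n\alpha_n]=-\mathbb E[\sigma_n\alpha'_n]=\frac16$. The rounds up to $n$ generate a $\sigma$-field $\mathcal F_n$ that determines $\theta_n$ and $\xi_n$. By independence of the rounds,

$$\mathbb E[e_n\mid\mathcal F_n]=-\frac{\sigma_n}4,\qquad\mathbb E[\sigma_{n+1}c_n\mid\mathcal F_n]=\frac{\sigma_n}{12},\qquad\mathbb E[\sigma_{n+1}e_n]=\frac1{12}.$$

Take $g=\theta$, and put $M_\theta=\mathbb E[\sigma_n\theta_n]$ and $M_\xi=\mathbb E[\sigma_n\xi_n]$. Multiplying (10) by $\sigma_{n+1}$ and taking expectations gives

$$M_\theta=\frac{1-M_\theta}{12},\qquad M_\xi=\frac{M_\theta-M_\xi}{12}.$$

Thus $M_\theta=1/13$ and $M_\xi=1/169$, and

$$\mathbb E[e_n(\theta_n-\xi_n)]=-\frac{M_\theta-M_\xi}4=-\frac3{169}\ne0 .$$

So $\Gamma(\theta)\ne0$, as required. ∎

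## References

[1] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," arXiv:1702.00841, 2017.

[2] T. Sherson, R. Heusdens and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[3] S. Jordan, T. Sherson and R. Heusdens, "Convergence of stochastic PDMM," in *Proc. IEEE ICASSP*, 2023.

[4] R. Heusdens and G. Zhang, "Distributed optimisation with linear equality and inequality constraints using PDMM," arXiv:2309.12897, 2023.

[5] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," arXiv:1303.2837, 2013.

[6] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252, 2019.

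[7] Y. T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: Analysis and applications," arXiv:1611.02456, 2016.

[8] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," arXiv:1507.03291, 2015.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[10] K. Hendrickson and M. Hale, "Towards totally asynchronous primal-dual convex optimization in blocks," arXiv:2004.05142, 2020.

[11] C. Chen, B. He, Y. Ye and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[12] R. Sun, Z.-Q. Luo and Y. Ye, "On the efficiency of random permutation for ADMM and coordinate descent," arXiv:1503.06387.

[13] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, 1978.

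[14] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, 2007.

[15] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[16] R. Lozano, N. Chopra and M. W. Spong, "Passivation of force reflecting bilateral teleoperators with time varying delay," in *Proc. Mechatronics Forum*, 2002.

[17] K. Petersen, *Ergodic Theory*. Cambridge University Press, 1983.
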